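# Efficiency Limits of Finite-Order Local Dispersion Estimators for Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

The local rank estimator for varying coefficient models minimizes a convex objective function that compares residuals in pairs. It has a bounded score, needs no scale estimate, and has asymptotic relative efficiency at least 88.96% against local least squares. This article determines how quickly that guarantee can approach 100% when residuals are compared $m$ at a time through a fixed Lipschitz, shift invariant, scale equivariant function. The worst case is taken over errors that are independent of the covariates and have finite variance and Fisher information. No convex objective function of this form reaches 100%, whatever its order. The least possible worst-case loss is of exact order $1/m$ when the comparison is a convex function that is linear in the order statistics. It is of exact order $1/m^2$ for nondecreasing polynomial rank scores of degree less than $m$. Over all convex comparison functions it lies between $cm^{-3/2}e^{-m}$ and $e^{-cm}$, for an absolute constant $c>0$. Thus ranks are exponentially far from optimal at high order. The exponential upper bound comes from an explicit perturbation of the Euclidean norm.

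KEY WORDS: Asymptotic relative efficiency; Chernoff–Savage theorem; Hodges–Lehmann bound; Local rank; $U$-statistic.

## 1. INTRODUCTION

The varying coefficient model (Hastie and Tibshirani 1993) lets the effects of covariates change smoothly with an index variable. Wang, Kai, and Li (2009) estimated these effects by minimizing a kernel-weighted Gini mean difference of the residuals. They showed that the asymptotic relative efficiency (ARE) against local linear least squares never falls below $0.864^{4/5}=0.8896$, where $0.864$ is the constant of Hodges and Lehmann (1956). Their objective function is convex, has a bounded score, requires no estimate of the error scale, and is a $U$-statistic of order two. At order two these properties force the Gini kernel. Any improvement that keeps them must therefore compare more than two residuals at a time.

Efficiency at least one is available by other routes. Chernoff and Savage (1958) obtained it for rank tests with the unbounded normal scores, and Gastwirth and Wolff (1968) gave a short proof. Gastwirth (1970) and Hallin, Swan, and Verdebout (2013) bounded the efficiency of one rank procedure relative to another. Recent work adapts the loss to the error distribution. Feng et al. (2024) learned a convex loss by score matching, and Tu et al. (2026) studied rank regression with general, possibly estimated, scores. Young, Shah, and Samworth (2026) used an estimated conditional score to dominate local polynomial least squares.

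For procedures that do not learn the error distribution, Zou and Yuan (2008) and Kai, Li, and Zou (2010) studied the efficiency of composite quantile regression. The idea of trading robustness for efficiency by raising the order of a kernel underlies the generalized Hodges–Lehmann estimators; see Serfling (1984), Minsker (2022), and Minsker and Yao (2026). Those papers analyze particular kernels. We know of no earlier result on the best guarantee over all kernels of a given order $m>2$.

We obtain that guarantee for convex kernels, up to a constant in the exponent. Every scale equivariant convex kernel of order $m$ loses at least $cm^{-3/2}e^{-m}$ under normal errors. Conversely, one such kernel loses at most $e^{-cm}$ simultaneously for all error densities with finite variance and Fisher information. The difficulty lies in this uniformity, since neither symmetry nor higher moments are assumed. We overcome it by reducing the efficiency bound to a deterministic differential inequality for a norm.

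The obvious extensions of the local rank estimator do much worse. The least worst-case loss is of exact order $1/m$ for convex rank kernels, and of exact order $1/m^2$ for monotone polynomial scores. All three classes reduce to the Gini kernel when $m=2$. Our results concern the coefficients of the covariates, as the intercept function cancels from a shift invariant objective.

Section 2 defines the estimators. Section 3 gives their limiting distribution and the efficiency bounds, and Section 4 evaluates two examples of order four. The Appendix contains the regularity conditions and all proofs.

## 2. LOCAL DISPERSION ESTIMATION PROCEDURE

Let $(U_i,\mathbf X_i,Y_i)$, $i=1,\dots,n$, be a random sample from
$$Y=a_0(U)+\mathbf X^T\mathbf a(U)+\epsilon, \tag{1}$$
where $U$ is scalar and $\epsilon$ has density $g$ and distribution function $G$. At a point $u_0$, form the local linear residuals and the weights
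$$e_i=Y_i-\mathbf X_i^T\boldsymbol\beta_1-(U_i-u_0)(\mathbf X_i^T\boldsymbol\beta_2+\beta_3),\qquad w_i=\frac{K\{(U_i-u_0)/h\}}{\sum_jK\{(U_j-u_0)/h\}}.$$
The estimator $\widehat{\mathbf a}(u_0)$ is the $\boldsymbol\beta_1$ component of a minimizer of
$$Q_n=\sum_{1\le i_1,\dots,i_m\le n}w_{i_1}\cdots w_{i_m}\,\rho(e_{i_1},\dots,e_{i_m}). \tag{2}$$

We call $\rho:\mathbb R^m\to\mathbb R$ a *dispersion of order $m$* if it is nonzero, Lipschitz and symmetric, if
$$\rho(sx_1+b,\dots,sx_m+b)=s\rho(x_1,\dots,x_m)\qquad(s>0,\ b\in\mathbb R), \tag{3}$$
and if (2) is convex in $(e_1,\dots,e_n)$ for all $n$ and all probability weights. Denote this class by $\mathcal D_m$. We study three subclasses.

* $\mathcal C_m$ consists of the dispersions that are themselves convex functions.
* $\mathcal P_m$ consists of the nonzero combinations of order statistics $\rho(x)=\sum_ic_ix_{(i)}$, with $\sum_ic_i=0$, whose score
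$$J(u)=\sum_{i=1}^mc_i\binom{m-1}{i-1}u^{i-1}(1-u)^{m-i} \tag{4}$$
is nondecreasing on $[0,1]$.
* $\mathcal R_m=\mathcal C_m\cap\mathcal P_m$ consists of those with $c_1\le\dots\le c_m$.

Every polynomial of degree less than $m$ with integral zero has the form (4). For $\rho\in\mathcal P_m$ we have $Q_n=m\int_0^1J\widehat F^{-1}$, where $\widehat F$ is the weighted empirical distribution of the residuals. This is a local form of the rank dispersion of Jaeckel (1972). It is convex because, by the rearrangement inequality, it is a maximum of linear functions. When $m=2$, all four classes consist of the positive multiples of $|x_1-x_2|$, and (2) gives the estimator of Wang, Kai, and Li (2009).

## 3. THEORETICAL PROPERTIES

### 3.1 Large Sample Distribution

For independent errors $\epsilon_1,\dots,\epsilon_m$, define
$$\psi(x)=E\,\partial_1\rho(x,\epsilon_2,\dots,\epsilon_m),\qquad A=-\int\psi g',\qquad B=\int\psi^2g.$$
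The score $\psi$ is bounded. Let $f$ be the density of $U$, and put $\Sigma(u)=E(\mathbf X\mathbf X^T\mid U=u)$, $\mu_2=\int t^2K(t)\,dt$, and $\nu_0=\int K^2$.

**Theorem 3.1.** Assume Conditions (C1)–(C4) of the Appendix, and fix $\rho\in\mathcal D_m$ with $A>0$. Then
$$\sqrt{nh}\Big\{\widehat{\mathbf a}(u_0)-\mathbf a(u_0)-\frac{\mu_2}2\mathbf a''(u_0)h^2\Big\}\to N\Big(0,\ \frac B{A^2}\,\frac{\nu_0}{f(u_0)}\Sigma^{-1}(u_0)\Big)$$
in distribution. The condition $A>0$ holds for every $\rho\in\mathcal C_m\cup\mathcal P_m$.

### 3.2 Asymptotic Relative Efficiency

Let $\mathcal G$ be the set of densities with finite Fisher information and finite variance $\sigma^2$. Local linear least squares has the limit in Theorem 3.1 with $\sigma^2$ in place of $B/A^2$. Suppose that $\mathbf a''(u_0)\ne0$ and that each estimator uses its optimal bandwidth. The ratio of asymptotic mean squared errors is then
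$$\mathrm{ARE}=\mathrm{eff}(\rho,g)^{4/5},\qquad \mathrm{eff}(\rho,g)=\sigma^2A^2/B.$$
We set $\mathrm{eff}=0$ if $A=0$. Define the worst-case loss of a dispersion, and the minimax loss of a class, by
$$\ell(\rho)=1-\inf_{g\in\mathcal G}\mathrm{eff}(\rho,g),\qquad \ell(\mathcal A)=\inf_{\rho\in\mathcal A}\ell(\rho).$$
The corresponding loss in ARE lies between $4\ell/5$ and $\ell$. The Hodges–Lehmann bound says that $\ell=0.136$ for the Gini kernel. Averaging that kernel over pairs shows that each class has minimax loss at most $0.136$ for every $m\ge2$.

Below, $c$ and $C$ denote positive absolute constants, and $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. We first show that some loss is unavoidable.

**Theorem 3.2.** Let $\rho\in\mathcal D_m$. Put $M=m$ if $\rho\in\mathcal C_m$, and $M=m^2$ otherwise. Then
$$1-\mathrm{eff}(\rho,\phi)\ \ge\ \frac{\Pr(Z^2\ge2M)}{33M}\ \ge\ cM^{-3/2}e^{-M}.$$

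The main result is that exponential decay can be attained uniformly over the error distribution.

**Theorem 3.3.** For each $m\ge2$ there is a $\rho\in\mathcal C_m$ such that $\mathrm{eff}(\rho,g)\ge1-e^{-cm}$ for all $g\in\mathcal G$. Consequently,
$$cm^{-3/2}e^{-m}\le\ell(\mathcal C_m)\le e^{-cm}.$$

The construction starts from the Euclidean norm of $\lfloor m/2\rfloor$ pairwise differences. A first perturbation makes this norm an almost unbiased estimator of a function of the error variance, so that its score is almost linear. To preserve convexity, the perturbation is switched off where a few coordinates carry an appreciable share of the norm. A second perturbation produces an efficiency gain on that region, which pays for the switch.

*Remark 1.* A fixed tuning constant, as in Huber's loss, does not help. Let $\rho$ be convex, Lipschitz, symmetric, shift invariant and nonconstant, but not homogeneous. As $s\to\infty$, $\rho(s\,\cdot)/s$ converges to some $\rho_\infty\in\mathcal C_m$, and the gradients converge boundedly almost everywhere. The efficiency of $\rho$ at the law of $s\epsilon$ therefore tends to $\mathrm{eff}(\rho_\infty,g)$, so $\ell(\rho)\ge\ell(\mathcal C_m)$.

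*Remark 2.* The constant $c$ obtained in Theorem 3.3 is very small, and the construction is not intended for practical use. We do not determine the best constant in the exponent. For the larger class $\mathcal D_m$ our bounds are $cm^{-3}e^{-m^2}\le\ell(\mathcal D_m)\le e^{-cm}$, which leave the order of the exponent open.

### 3.3 Efficiency of Rank Dispersions

For $\rho\in\mathcal P_m$ with score $J$, put
$$H(u)=\int_u^1J,\qquad \tau=HJ',\qquad \alpha(J)=\Big(\int_0^1\sqrt\tau\Big)^2\Big/\int_0^1\tau. \tag{5}$$
The function $\tau$ is the Stein kernel (Stein 1986) of the law with quantile function $J$, written on the quantile scale. It is constant for normal scores. The next lemma determines the worst-case loss within a factor of two.

**Lemma 3.4.** For $\rho\in\mathcal P_m$, we have $\alpha(J)^2\le\inf_{g\in\mathcal G}\mathrm{eff}(\rho,g)\le\alpha(J)$.

**Theorem 3.5.** For all $m\ge2$,
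$$\frac1{720m}\le\ell(\mathcal R_m)\le\frac Cm,\qquad\frac1{320m^2}\le\ell(\mathcal P_m)\le\frac C{m^2}.$$

## 4. NUMERICAL ILLUSTRATION

Lemma 3.4 gives useful guarantees at low order. Table 1 reports $\alpha(J)$, evaluated by quadrature in the last two rows, and the resulting bound $\alpha(J)^{8/5}$ on the ARE, rounded down. For the Gini kernel the bound is close to the exact value $0.8896$. Each objective function in the table can be evaluated with one sort of the residuals.

Table 1. Guaranteed efficiency of three rank dispersions ($s=2u-1$)

| Dispersion | $(c_i)$ | $J$ proportional to | $\alpha(J)$ | ARE at least |
|---|---|---|---|---|
| Gini, in $\mathcal R_2$ | $(-1,1)$ | $s$ | 0.925 | 0.88 |
| Range of four, in $\mathcal R_4$ | $(-1,0,0,1)$ | $3s+s^3$ | 0.959 | 0.93 |
| Cubic score, in $\mathcal P_4$ | $(-3,1,-1,3)$ | $s+s^3$ | 0.974 | 0.95 |

## APPENDIX: PROOFS

*Regularity Conditions.*

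(C1) The error is independent of $(U,\mathbf X)$ and has an absolutely continuous density with finite Fisher information.

(C2) The functions $a_0$ and $\mathbf a$ are twice continuously differentiable near $u_0$, and $f$ is continuous and positive at $u_0$.

(C3) $\mathbf X$ is bounded. Both $E(\mathbf X\mid U=u)$ and $\Sigma(u)$ are continuous at $u_0$, where the first vanishes and the second is positive definite.

(C4) $K$ is a bounded symmetric density with compact support, $nh\to\infty$, and $nh^5=O(1)$.

Finite Fisher information implies that $g'$ is integrable, so $g$ is bounded and vanishes at infinity. Conditions (C2)–(C4) are used only for Theorem 3.1. Auxiliary notation is local to each proof, except that Lemmas A.1–A.3 share theirs with the proof of Theorem 3.3.

### Proof of Theorem 3.1

Shift invariance gives $\sum_l\partial_l\rho=0$ almost everywhere. Hence $E\psi(\epsilon)=0$, and $E(\partial_l\rho\mid\epsilon_1)=-\psi(\epsilon_1)/(m-1)$ for $l\neq1$. Let $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_m)$ and $M(d)=E\{\rho(\boldsymbol\epsilon+d)-\rho(\boldsymbol\epsilon)\}$. Since $\nabla\rho$ is bounded and $g'$ is integrable, $M$ is twice continuously differentiable. At zero its gradient vanishes, and its Hessian has diagonal entries $A$ and off-diagonal entries $-A/(m-1)$.

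Put $\gamma=(nh)^{-1/2}$, $t_i=(U_i-u_0)/h$, and $z_i=(\mathbf X_i^T,t_i\mathbf X_i^T,t_i)^T$. Let $s_i$ be the remainder of the local linear approximation to the regression function, and let a tilde denote centering at the $w$-weighted mean. After rescaling the parameter, and up to a common shift,
$$e_i=\epsilon_i+d_i,\qquad d_i=\tilde s_i-\gamma\theta^T\tilde z_i,$$
where the first block of $\theta$ is $\{\boldsymbol\beta_1-\mathbf a(u_0)\}/\gamma$. Fix $\theta$ and condition on the covariates. With probability tending to one, $\max_iw_i=O(\gamma^2)$, and $d_i=O(\gamma)$ uniformly over the indices with $w_i>0$.

Tuples in (2) with a repeated index have total weight $O(\gamma^2)$, so they contribute $O(\gamma^3)$ to $Q_n(\epsilon+d)-Q_n(\epsilon)$. For every other tuple, write the increment of $\rho$ as $d^T\nabla\rho(\boldsymbol\epsilon)$ plus a remainder. By differentiability almost everywhere and dominated convergence, the remainder has second moment $o(\gamma^2)$, uniformly over tuples. Pairs of overlapping tuples have weight $O(\gamma^2)$, so the weighted sum of the remainders has variance $o(\gamma^4)$. Its mean is given by the quadratic expansion of $M$.

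Next replace each linear term by its first-order Hoeffding projection. The errors are uncorrelated unless two tuples share at least two indices, so their weighted sum has variance $O(\gamma^6)$. Restore the tuples with repeated indices at a cost of $O(\gamma^3)$. The cross terms vanish because $\sum_iw_id_i=0$, and we obtain
$$Q_n(\epsilon+d)-Q_n(\epsilon)=m\sum_iw_i\{d_i\psi(\epsilon_i)+Ad_i^2/2\}+o_p(\gamma^2).$$

We have $\sum_iw_i\tilde z_i\tilde z_i^T\to\Omega=\mathrm{diag}\{\Sigma(u_0),\mu_2\Sigma(u_0),\mu_2\}$ in probability. Hjort and Pollard (1993) showed that if a convex process equals $\theta^T\Omega\theta/2-\theta^TV_n+o_p(1)$ for each $\theta$, with $\Omega$ positive definite and $V_n=O_p(1)$, then its minimizer is $\Omega^{-1}V_n+o_p(1)$. Thus
$$\widehat\theta=\Omega^{-1}\gamma^{-1}\sum_iw_i\tilde z_i\{\psi(\epsilon_i)/A+s_i\}+o_p(1).$$
In the first block, $\sum_iw_i\widetilde{\mathbf X}_is_i=\mu_2h^2\Sigma(u_0)\mathbf a''(u_0)/2+o_p(h^2)$, and $\gamma^{-2}\sum_iw_i^2\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T\to\nu_0\Sigma(u_0)/f(u_0)$ in probability. Lindeberg's theorem gives the limit.

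For $\rho\in\mathcal P_m$ we have $\psi=J(G)$, so $A=\int J'(G)g^2>0$. For $\rho\in\mathcal C_m$, the distributional Laplacian $\Delta\rho$ is a nonnegative measure. Choose $x$ with $g(x)>0$. Then $mA=\Delta M(0)$ is at least a positive multiple of the mass of a small ball around $(x,\dots,x)$. If that mass were zero, $\rho$ would be affine on the ball, and hence zero by (3) and symmetry. ∎

### Proof of Theorem 3.2

Let $Z_1,\dots,Z_m$ be independent standard normal variables, and put $R(x)=E\rho(x,Z_2,\dots,Z_m)$, so that $\psi=R'$. For an integrable variable $\xi$, let $T(\xi)$ be the expectation of $\rho$ at $m$ independent copies of $\xi$. Convexity of (2) makes $T$ sublinear on simple variables, and the Lipschitz property extends this to all integrable variables. In particular $T(Z)\ge0$.

Euler's identity gives $T(Z)=mE\{Z\psi(Z)\}=mA$. The claim is trivial if $A=0$, so normalize $\rho$ to have $A=1$. We first show that
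$$R(x)-xR'(x)\ge m-M\qquad(x\ne0). \tag{A.1}$$

If $\rho$ is convex, the function $s\mapsto E\rho(x,sZ_2,\dots,sZ_m)$ is convex and even, and it equals $sR(x/s)$ for $s>0$. Its derivative at $s=1$ is nonnegative, which is (A.1) with $M=m$.

In general, let $\beta$ be Bernoulli$(p)$ and independent of $Z$. Let $P(p)$ be the derivative at $s=1$ of the convex even function $s\mapsto T\{s(1-\beta)Z+\beta x\}$. Since $(1-\beta)Z$ is the average of $Z$ and $(1-2\beta)Z$,
$$0\le P(p)\le T\{(1-\beta)Z\}\le T(Z)=m.$$
Conditioning on the number of copies with $\beta=1$ shows that $P$ is a polynomial of degree at most $m$, with $P'(0)=m\{R(x)-xR'(x)-m\}$. Markov's inequality states that a polynomial $p_0$ of degree at most $d$ satisfies $\max_{[0,1]}|p_0'|\le2d^2\max_{[0,1]}|p_0|$. Applied to $P-m/2$, it gives $|P'(0)|\le m^3$, and (A.1) follows with $M=m^2$.

Now set $D(x)=R(x)-m-(x^2-1)/2$. Then $ED(Z)=0$ and $ED'(Z)^2=B-1$. By (A.1), $D-xD'\ge(x^2+1)/2-M$. For $x^2\ge2M$, therefore,
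$$|D(x)|+|D'(x)|\ge\frac{x^2+1-2M}{2|x|}\ge(8M)^{-1/2}.$$
The Gaussian Poincaré inequality $ED(Z)^2\le ED'(Z)^2$ yields $4(B-1)\ge\Pr(Z^2\ge2M)/(8M)$. Since $\mathrm{eff}(\rho,\phi)=1/B$, the theorem follows. ∎

### Three Lemmas for Theorem 3.3

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $x=(x_0,\dots,x_k)$ with nonzero coordinates, let $x^j\in\mathbb R^k$ be $x$ with coordinate $j$ deleted. For a function $F$ on $\mathbb R^k$, define the vector $D[F]$ by
$$D_j[F]=\frac{\partial}{\partial x_j}\sum_{i=0}^kF(x^i)-x_j(\Delta F)(x^j),\qquad j=0,\dots,k.$$
The first lemma removes the error distribution from the problem.

**Lemma A.1.** Let $3\le k\le m/2$. Let $N$ be a norm on $\mathbb R^k$ that is invariant under permutations and sign changes, is $C^2$ away from zero, and has $\Delta N>0$. Put $L_j=(\Delta N)(x^j)$. Suppose that every unit vector $x$ with nonzero coordinates satisfies
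$$\Theta(x):=\sum_j\big(2x_jD_j[N]+D_j[N]^2/L_j\big)\le\varepsilon\sum_jx_j^2L_j. \tag{A.2}$$
Let $\rho$ be the average of $N(e_1-e_2,\dots,e_{2k-1}-e_{2k})$ over all permutations of $(e_1,\dots,e_m)$. Then $\rho\in\mathcal C_m$, and $\mathrm{eff}(\rho,g)\ge1/(1+\varepsilon)$ for all $g\in\mathcal G$.

*Proof.* Membership in $\mathcal C_m$ is immediate. Let $W_0,\dots,W_k$ be independent copies of $W=\epsilon_1-\epsilon_2$, and put $\chi(w)=E\,\partial_1N(w,W_2,\dots,W_k)$. This function is odd. It has a bounded continuous derivative, because $\|\nabla^2N(y)\|=O(1/|y|)$, $W$ has a bounded density, and $k\ge3$.

We have $\psi(x)=(2k/m)E\chi(x-\epsilon)$, so $A=(2k/m)E\chi'(W)$. The projections of $\chi(W)$ on $\epsilon_1$ and on $\epsilon_2$ are orthogonal and have equal norms, so $B\le(2k/m)^2E\chi(W)^2/2$. Hence
$$\mathrm{eff}(\rho,g)\ge EW^2\,\{E\chi'(W)\}^2/E\chi(W)^2. \tag{A.3}$$

Put $G_j=D_j[N]+x_jL_j$. Condition (A.2) says that $\sum_jG_j^2/L_j\le(1+\varepsilon)\sum_jx_j^2L_j$, and by homogeneity this holds for vectors of any length. Take $x=(W_0,\dots,W_k)$. Then $E(G_0\mid W_0)=k\chi(W_0)$, while $L_0$ is independent of $W_0$ and has mean $kE\chi'(W)$. The conditional Cauchy–Schwarz inequality and exchangeability give
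$$k^2E\chi(W)^2\le EL_0\cdot E(G_0^2/L_0)\le(1+\varepsilon)\,EW^2\,(EL_0)^2.$$
Combine this with (A.3). ∎

We now prepare the construction. Let $\delta$ be a small absolute constant, take $k\ge k_0(\delta)$, and put
$$\eta=\delta^3,\qquad t=24/(\eta k).$$
The constants in $C$ and $O(\cdot)$ below depend on neither $\delta$ nor $k$.

We use functions $F(y)=|y|\varphi(v)$, where $v_i=y_i^2/|y|^2$ and the profile $\varphi$ is symmetric and $C^2$. Subscripts on $\varphi$ denote partial derivatives. At $|y|=1$, put
$$\bar\varphi=\sum_iv_i\varphi_i,\qquad a_i=\varphi+2(\varphi_i-\bar\varphi),\qquad \mathbf M=(4y_i\varphi_{ij}y_j)_{ij},\qquad \Pi=I-yy^T.$$
Differentiating along great circles and using homogeneity gives
$$\partial_iF=a_iy_i,\qquad\nabla^2F=\Pi\{\mathrm{diag}(a_i)+\mathbf M\}\Pi, \tag{A.4}$$
$$\Delta F=(k-1)\varphi+2\sum_i\varphi_i-2k\bar\varphi+\operatorname{tr}\mathbf M-y^T\mathbf My. \tag{A.5}$$

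Define the $C^2$ function $b(v)=v(1-t/v)^3$ for $v>t$, with $b=0$ otherwise. For $s=t/v<1$ we have $b'=(1-s)^2(1+2s)$ and $vb''=6s^2(1-s)$. Therefore, for $v\ge0$,
$$0\le b'\le1,\quad0\le vb''\le1,\quad v-3t\le b\le vb',\quad vb'^2\le2b, \tag{A.6}$$
and $b\ge v/8$ for $v\ge2t$. The quantity
$$q=q(y)=\sum_ib(v_i)\in[0,1]$$
measures the share of $|y|^2$ carried by large coordinates. At most $1/t=\eta k/24$ indices have $v_i>t$. At $|y|=1$, the vector $\beta=(y_ib'(v_i))_i$ satisfies $|\beta|^2\le2q$.

**Lemma A.2.** There is a function $N_2$ of the above form such that, at $|y|=1$,
$$\delta(q-3\eta)_+\le N_2\le\delta,\quad\|\nabla^2N_2\|\le C\delta,\quad|\nabla N_2|^2\le C\delta N_2,\quad\Delta N_2\le ke^{-k\eta/32}.$$

*Proof.* Put $\lambda=k/32$ and $r(z)=\min\{1,(z/\eta-2)_+\}$. Take $\varphi=\omega(q)$, where
$$\omega(0)=0,\qquad\omega'(q)=\delta\int_0^\infty r(q+z)\lambda e^{-\lambda z}\,dz.$$
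Then $0\le\omega'\le\delta$, with $\omega'=\delta$ for $q\ge3\eta$ and $\omega'\le e^{-\lambda\eta}$ for $q\le\eta$. Also $0\le\omega''=\lambda(\omega'-\delta r)\le\lambda\omega'$ and $q\omega''\le3\delta$. The first claim follows.

Here $\varphi_i=\omega'b'(v_i)$ and
$$\mathbf M=4\omega'\,\mathrm{diag}\{v_ib''(v_i)\}+4\omega''\beta\beta^T.$$
This matrix is positive semidefinite with norm at most $28\delta$, so (A.4) gives the second claim.

Along a great circle, $N_2$ is nonnegative with second derivative at most $C\delta$. Its squared first derivative is therefore at most $2C\delta N_2$. The radial derivative is $N_2\le\delta$, and the third claim follows.

Finally, $\omega\le q\omega'$ by convexity, and $\bar\varphi\ge q\omega'$ by (A.6). Thus (A.5) gives
$$\Delta N_2\le kq\omega'+6\omega'/t-2kq\omega'+8q\omega''\le k\omega'(\eta-3q)/4.$$
This is nonpositive for $q\ge\eta$, and at most $ke^{-\lambda\eta}$ otherwise. ∎

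**Lemma A.3.** Let $N_0(y)=|y|$. There is a function $N_1$ of the above form such that, at $|y|=1$,
$$|N_1|\le C\eta^2,\qquad|\nabla N_1|+\|\nabla^2N_1\|\le C\eta,\qquad|\Delta N_1|\le Ck\eta^{3/2}.$$
Moreover, if $|x|=1$ and $q(x^j)\le5\eta$ for all $j$, then $|x^j|^2\ge1/2$ for all $j$ and
$$|D[N_0+N_1]|\le k^Ce^{-k\eta/192}.$$

*Proof.* Recall that $\sqrt z=c_0\int_0^\infty(1-e^{-sz})s^{-3/2}ds$, where $c_0=1/(2\sqrt\pi)$. With $S=1/(2t)=\eta k/48$, define
$$P(v)=c_0\int_0^\infty\Big\{1-1(s\le S)\prod_i(1-sv_i)\Big\}s^{-3/2}ds,\qquad\Xi(v)=P(v)-\Big(\sum_iv_i\Big)^{1/2}.$$
Fix a smooth function $\zeta$ with values in $[0,1]$ that equals one on $[0,6]$ and zero on $[7,\infty)$. Let $N_1$ have profile $\varphi=\zeta(q/\eta)\,\Xi$.

*Bounds on $\Xi$.* It suffices to consider $\sum_iv_i=1$ and $q\le7\eta$. By (A.6), for large $k$,
$$\max_iv_i\le q+3t\le8\eta,\qquad\sum_iv_i^2\le8\eta q+3t\le C\eta^2,\qquad\sum_{v_i>2t}v_i\le56\eta.$$
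Let $0\le s\le S$. If $v_i\le2t$, then $0\le1-sv_i\le e^{-sv_i}$. For every $i$ we have $|1-sv_i|\le e^{sv_i}$. Consider any product that omits at most three indices and contains one factor, $1-sv_i$ or $e^{-sv_i}$, for each remaining index. Its absolute value is at most
$$e^{-s(1-136\eta)}\le e^{-s/2}. \tag{A.7}$$
Replace the factors one at a time, using $|1-z-e^{-z}|\le z^2/2$ for $z\ge0$. For any set $I$ of at most two indices, this gives
$$\Big|\prod_{i\notin I}(1-sv_i)-e^{-s}\Big|\le\Big(C\eta^2s^2+s\sum_{i\in I}v_i\Big)e^{-s/2}.$$
Insert this into the integral representations of $\Xi$ and its derivatives. The range $s>S$ is negligible for large $k$, and $P_{ii}=0$. We obtain
$$\Xi=O(\eta^2),\qquad\Xi_i=O(v_i+\eta^2),\qquad\Xi_{ij}=O(\eta)\ \ (i\ne j),\qquad\Xi_{ii}=1/4.$$

*Bounds on $N_1$.* We have $\varphi=O(\eta^2)$ and $\varphi_i=O\{v_i+\eta^2+\eta b'(v_i)\}$. Hence $a_i=O(\eta)$ and
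$$\sum_i|\varphi_i|=O(1+k\eta^2+\eta/t)=O(k\eta^2).$$
Since $\sum_iv_ib'(v_i)\le|\beta|=O(\eta^{1/2})$, also $\bar\varphi=O(\eta^{3/2})$. The vector $\gamma=(y_i\Xi_i)_i$ has $|\gamma|=O(\eta^{3/2})$, and
$$\frac{\mathbf M}4=\zeta\,(y_i\Xi_{ij}y_j)_{ij}+\frac{\zeta'}\eta(\beta\gamma^T+\gamma\beta^T)+\frac{\zeta'\Xi}\eta\mathrm{diag}\{v_ib''(v_i)\}+\frac{\zeta''\Xi}{\eta^2}\beta\beta^T.$$
Each term has operator norm $O(\eta)$; for the off-diagonal part of the first, use the Frobenius norm. The trace is $O(1+\eta/t)=O(k\eta^2)$. The three bounds now follow from (A.4) and (A.5).

*The last assertion.* For $l\ne j$ we have $x_l^2\le q(x^j)+3t\le6\eta$. Hence $|x^j|^2\ge1/2$ for every $j$. Near each $x^j$ the cutoff equals one, so $N_0+N_1=|y|P(v)$. A change of variable gives
$$(N_0+N_1)(y)=P(y_1^2,\dots,y_k^2)-c_0\int_S^{S/|y|^2}\prod_i(1-sy_i^2)\,s^{-3/2}ds. \tag{A.8}$$

The first term is a linear combination of the elementary symmetric polynomials $\mathsf e_l$ in the squared coordinates. For $l\ge1$, each of the two terms in $D_j[\mathsf e_l]$ equals $2x_j\sum_{i\ne j}\mathsf e_{l-1}(x^{ij})$, where $x^{ij}$ omits both coordinates. Hence $D$ annihilates the first term of (A.8).

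At $y=x^j$, the integral in (A.8) runs over values of $s$ with $s|y|^2\in[S/2,S]$. Its first and second partial derivatives, including the boundary terms, involve only products that omit at most two factors. The number of these products and their coefficients are bounded by $k^C$. By (A.7), each product is at most $e^{-S/4}=e^{-k\eta/192}$ in absolute value. ∎

### Proof of Theorem 3.3

For bounded $m$ the Gini kernel suffices, once $c$ is decreased. So let $k=\lfloor m/2\rfloor$ be large, and define
$$N=N_0+N_1-N_2.$$
For small $\delta$, Lemmas A.2 and A.3 show that $N>0$ and $\nabla^2N\succeq(5/6)\Pi$ on the unit sphere. Thus $N$ is a norm of the kind required in Lemma A.1, and it remains to verify (A.2).

Fix a unit vector $x$ with nonzero coordinates. Put $r_j=|x^j|$ and
$$\|z\|_*^2=\frac1{k-1}\sum_jr_jz_j^2,\qquad T=\sum_jx_j^2\Big(\frac1{r_j}-1\Big),\qquad\Gamma=\sum_j\big\{N_2(x^j)+x_j^2|\Delta N_2(x^j)|\big\}.$$
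Since $L_j\ge5(k-1)/(6r_j)$, we have $\sum_jx_j^2L_j\ge1$ and
$$\Theta(x)\le2x^TD[N]+\tfrac65\|D[N]\|_*^2. \tag{A.9}$$
For $F$ homogeneous of degree one, Euler's identity and the Cauchy–Schwarz inequality give
$$x^TD[F]=\sum_j\{F(x^j)-x_j^2\Delta F(x^j)\},$$
$$\|D[F]\|_*^2\le C\sum_j|\nabla F(x^j)|^2+\frac Ck\sum_jr_jx_j^2\{\Delta F(x^j)\}^2. \tag{A.10}$$
We estimate the three parts of $N$ in turn.

*The Euclidean part.* Direct calculation gives $D[N_0]=R-V$, where
$$V_j=(k-1)x_j(1/r_j-1),\qquad R_j=x_j\Big\{1+\sum_{i\ne j}(1/r_i-1)\Big\}.$$
With each $x^i$ padded by a zero, $R=x+\sum_i(1-r_i)x^i/r_i$. Since $1-r_i\le x_i^2$,
$$|R|\le2,\qquad x^TV=(k-1)T,\qquad\|V\|_*^2\le(k-1)T. \tag{A.11}$$

*The first perturbation.* Lemma A.3 and (A.10) give
$$|x^TD[N_1]|+\|D[N_1]\|_*^2\le Ck\eta^{3/2}(1+T). \tag{A.12}$$

*The second perturbation.* We claim that
$$x^TD[N_2]\ge\Gamma-2ke^{-k\eta/32}(1+T),\qquad\|D[N_2]\|_*^2\le C\delta\Gamma. \tag{A.13}$$
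The first inequality follows from the upper bound on $\Delta N_2$. For the second, $r_j|\Delta N_2(x^j)|\le Ck\delta$ bounds the last term of (A.10) by $C\delta\Gamma$. The gradient term is at most $C\delta\sum_iN_2(x^i)/r_i$, and the indices with $r_i^2\ge1/2$ contribute at most $C\delta\Gamma$ to this.

At most one index $i$ has $r_i^2<1/2$. If there is one, every $j\ne i$ has $q(x^j)\ge1/2-3t$ and $r_j^2\ge1/2$, so $N_2(x^j)\ge\delta/4$. Then $N_2(x^i)/r_i\le\delta\le4\Gamma$, which proves (A.13).

*Case 1: $q(x^j)\le5\eta$ for all $j$.* Lemma A.3 applies and gives $T\le1$. By (A.9) and (A.13),
$$\Theta(x)\le k^Ce^{-k\eta/192}-(2-C\delta)\Gamma\le e^{-k\eta/200}$$
for small $\delta$ and large $k$.

*Case 2: $q(x^j)>5\eta$ for some $j$.* Put $\bar q=\sum_{l=0}^kb(x_l^2)$. Since $0\le b'\le1$, every $i$ satisfies
$$\bar q-x_i^2\le q(x^i)\le\bar q-b(x_i^2)+x_i^2\le\bar q+3t.$$
At least half of the indices have $x_i^2\le2/k$. For these, $q(x^i)\ge5\eta-3t-2/k\ge4\eta$, so $N_2(x^i)\ge\delta\eta r_i$. Hence $\Gamma\ge k\delta\eta/3$.

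In (A.9), use $\|z-V\|_*^2\le\frac54\|V\|_*^2+5\|z\|_*^2$ with $z=R+D[N_1]-D[N_2]$. By (A.11)–(A.13), for large $k$,
$$\Theta(x)\le-\tfrac12(k-1)T+Ck\eta^{3/2}(1+T)-(2-C\delta)\Gamma.$$
For small $\delta$ this is at most $k\eta(C\delta^{3/2}-\delta/3)\le0$.

Fix $\delta$, and then $k_0(\delta)$. We have shown that (A.2) holds with $\varepsilon=e^{-k\eta/200}$. Lemma A.1 gives the required dispersion, and Theorem 3.2 gives the lower bound on $\ell(\mathcal C_m)$. ∎

### Proof of Lemma 3.4

We have $A=\int J'(G)g^2$ and $B=\int J^2=\int\tau$. Integration by parts gives
$$\int H\{G(x)\}\,dx=\mathrm{Cov}[\epsilon,J\{G(\epsilon)\}]\le\sigma\sqrt B.$$
By the Cauchy–Schwarz inequality, $(\int\sqrt\tau)^2\le A\int H(G)\,dx\le A\sigma\sqrt B$. This is the lower bound. The argument adapts that of Gastwirth and Wolff (1968) to nonconstant $\tau$.

For the upper bound, put $\kappa(u,v)=\min(u,v)-uv$, so that $H(u)=\int\kappa(u,v)J'(v)\,dv$. Let $r=(\tau+\varepsilon)^{1/4}$ and
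$$\gamma(u)=\min\big[r(u)/\{J'(u)+\varepsilon'\},\ Lu(1-u)\big],$$
where $\varepsilon,\varepsilon',L>0$. Consider the law whose quantile function has derivative $1/\gamma$. Its Fisher information is $\int\gamma'^2$, and its variance is $\iint\kappa(u,v)/\{\gamma(u)\gamma(v)\}$. Both are finite, and $A=\int J'\gamma\le\int r$.

Let $L\to\infty$ and then $\varepsilon'\to0$. By dominated convergence, the variance tends to
$$\iint\frac{\kappa(u,v)J'(u)J'(v)}{r(u)r(v)}\,du\,dv\le\int\frac\tau{r^2}\le\int\sqrt\tau,$$
where we used $2/\{r(u)r(v)\}\le r(u)^{-2}+r(v)^{-2}$. Letting $\varepsilon\to0$ gives
$$\inf_{g\in\mathcal G}\mathrm{eff}(\rho,g)\le\Big(\int\tau^{1/4}\Big)^2\int\sqrt\tau\Big/\int\tau\le\alpha(J).\qquad∎$$

### Proof of Theorem 3.5

By Lemma 3.4, $\ell(\rho)$ lies between $1-\alpha(J)$ and $2\{1-\alpha(J)\}$, and
$$1-\alpha(J)=\min_{s>0}\int_0^1(1-s\sqrt\tau)^2.$$

*Lower bounds.* Rescale $J$ so that the minimum is attained at $s=1$. For $\rho\in\mathcal P_m$, the polynomial $\tau-1$ has degree less than $2m$ and equals $-1$ at zero. Apply Markov's inequality near a maximum point of $|\tau-1|$. It shows that $|\tau-1|\ge1/2$ on an interval of length $1/(16m^2)$. There $(1-\sqrt\tau)^2\ge1/20$, so $\ell(\rho)\ge1/(320m^2)$.

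For $\rho\in\mathcal R_m$, the Bernstein coefficients of $J'$ are $(m-1)(c_{i+1}-c_i)\ge0$. Those of $H$ are $m^{-1}\sum_{i>l}c_i\ge0$, $l=0,\dots,m$, and the first is zero. Thus $\tau$ is a nonnegative combination of the functions $u^l(1-u)^{2m-2-l}$ with $l\ge1$. For $u\le1/(16m)$ it follows that
$$\tau(4u)\ge4(1-4u)^{2m}\tau(u)\ge2\tau(u).$$
So $\sqrt{\tau(u)}$ and $\sqrt{\tau(4u)}$ cannot both lie in $[5/6,7/6]$. Integrating over these $u$ gives $\frac54\int_0^1(1-\sqrt\tau)^2\ge1/(576m)$, and hence $\ell(\rho)\ge1/(720m)$.

*Upper bounds.* We may assume that $m$ is large. Let $I=\phi\circ\Phi^{-1}$. Since $I''=-1/I$ and $I(0)=I(1)=0$, the kernel $\kappa(u,v)/\{I(u)I(v)\}$ is doubly stochastic. The associated operator $\mathsf T$ fixes constants and is a contraction of $L^2[0,1]$.

Put $\theta=IJ'$. Then $\tau=\theta\cdot\mathsf T\theta$, so $\sqrt\tau$ lies between $\theta$ and $\mathsf T\theta$. Therefore
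$$1-\alpha(J)\le2\int_0^1(1-\theta)^2. \tag{A.14}$$
It remains to approximate $1/I$ in relative error, for which we use the Bernstein and Jackson operators (DeVore and Lorentz 1993).

Write $w=w(u)=\min(u,1-u)$ and $F=1/I$. Concavity and symmetry of $I$ give $I\ge w/2$ and $|I'|\le I/w$. They also give
$$F(v)/F(u)\le\max\{1,w(u)/w(v)\},\qquad|F'|\le F/w,\qquad|F''|\le6F/w^2.$$
Suppose that, for a small $\varepsilon>0$, we have $[0,1]$-valued variables $V_u$ such that
$$|EV_u-u|\le C\varepsilon,\qquad E(V_u-u)^4\le C\varepsilon^2w^2\qquad\text{whenever }w>\varepsilon. \tag{A.15}$$
Let $F_\varepsilon=F\,1(w\ge\varepsilon/2)$, and define $J$ by $J'(u)=EF_\varepsilon(V_u)$ and $\int J=0$.

If $w\le\varepsilon$, then $0\le\theta(u)\le2$. If $w>\varepsilon$, use Taylor's theorem for $|v-u|\le w/2$, and the bound $F_\varepsilon(v)\le2wF(u)/\varepsilon$ otherwise. For all $v$ we obtain
$$\frac{|F_\varepsilon(v)-F(u)-F'(u)(v-u)|}{F(u)}\le C\Big\{\frac{(v-u)^2}{w^2}+\frac{(v-u)^4}{\varepsilon w^3}\Big\}.$$
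Taking expectations yields $|\theta(u)-1|\le C\varepsilon/w$. By (A.14), $1-\alpha(J)\le C\varepsilon$.

Put $d=m-2$. First let $dV_u$ be Binomial$(d,u)$. Then (A.15) holds with $\varepsilon=1/d$. The polynomial $J'$ has nonnegative Bernstein coefficients of degree $d$, so $\rho\in\mathcal R_m$. Hence $\ell(\mathcal R_m)\le C/m$.

Next let $l=\lfloor d/3\rfloor+1$, and let $\xi$ have density on $[-\pi,\pi]$ proportional to $\{\sin(ls/2)/\sin(s/2)\}^6$. This density is an even trigonometric polynomial of degree at most $d$. It is bounded by $Cl^{-5}\min(l,1/|s|)^6$, so $E\xi^4\le Cd^{-4}$. Write $u=(1-\cos\vartheta)/2$ and set $V_u=\{1-\cos(\vartheta+\xi)\}/2$. Then
$$2(V_u-u)=\cos\vartheta\,(1-\cos\xi)+\sin\vartheta\sin\xi,\qquad\sin^2\vartheta\le4w,$$
so (A.15) holds with $\varepsilon=d^{-2}$. Now $J'$ is a nonnegative even trigonometric polynomial in $\vartheta$ of degree at most $d$, and hence a polynomial in $u$ of degree at most $d$. Thus $\rho\in\mathcal P_m$, and $\ell(\mathcal P_m)\le C/m^2$. ∎

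## REFERENCES

Chernoff, H., and Savage, I. R. (1958), "Asymptotic Normality and Efficiency of Certain Nonparametric Test Statistics," *The Annals of Mathematical Statistics*, 29, 972–994.

DeVore, R. A., and Lorentz, G. G. (1993), *Constructive Approximation*, Berlin: Springer.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024), "Optimal Convex M-Estimation via Score Matching," arXiv:2403.16688.

Gastwirth, J. L. (1970), "On Asymptotic Relative Efficiencies of a Class of Rank Tests," *Journal of the Royal Statistical Society, Ser. B*, 32, 227–232.

Gastwirth, J. L., and Wolff, S. S. (1968), "An Elementary Method for Obtaining Lower Bounds on the Asymptotic Power of Rank Tests," *The Annals of Mathematical Statistics*, 39, 2128–2130.

Hallin, M., Swan, Y., and Verdebout, T. (2013), "On Hodges and Lehmann's '6/π Result'," arXiv:1304.1390.

Hastie, T. J., and Tibshirani, R. J. (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society, Ser. B*, 55, 757–796.

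Hjort, N. L., and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," preprint.

Hodges, J. L., and Lehmann, E. L. (1956), "The Efficiency of Some Nonparametric Competitors of the t-Test," *The Annals of Mathematical Statistics*, 27, 324–335.

Jaeckel, L. A. (1972), "Estimating Regression Coefficients by Minimizing the Dispersion of the Residuals," *The Annals of Mathematical Statistics*, 43, 1449–1458.

Kai, B., Li, R., and Zou, H. (2010), "Local Composite Quantile Regression Smoothing: An Efficient and Safe Alternative to Local Polynomial Regression," *Journal of the Royal Statistical Society, Ser. B*, 72, 49–69.

Minsker, S. (2022), "U-Statistics of Growing Order and Sub-Gaussian Mean Estimators With Sharp Constants," arXiv:2202.11842.

Minsker, S., and Yao, S. (2026), "Deviation Inequalities for U-Processes of Growing Order, With Applications to Half-Space Depth," arXiv:2608.12056.

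Serfling, R. J. (1984), "Generalized L-, M-, and R-Statistics," *The Annals of Statistics*, 12, 76–86.

Stein, C. (1986), *Approximate Computation of Expectations*, Hayward, CA: Institute of Mathematical Statistics.

Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026), "Generalized Rank Regression," arXiv:2605.23318.

Wang, L., Kai, B., and Li, R. (2009), "Local Rank Inference for Varying Coefficient Models," *Journal of the American Statistical Association*, 104, 1631–1645.

Young, E. H., Shah, R. D., and Samworth, R. J. (2026), "Outrigger Local Polynomial Regression," arXiv:2603.11282.

Zou, H., and Yuan, M. (2008), "Composite Quantile Regression and the Oracle Model Selection Theory," *The Annals of Statistics*, 36, 1108–1126.
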